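# Value of Information versus Packet Memory in Duty Cycling without Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract**—Opportunistic Duty Cycling (ODC) lets each node of a solar sensor network maximize the Value of Information (VoI) that it handles, without coordination among neighbors. This paper determines how much VoI an uncoordinated design can guarantee at the sink. A sensor samples one packet of i.i.d. VoI per frame and can store $M\ge1$ uncoded packets. It reports through a relay whose harvest supports a duty cycle $p\in[1/\Gamma,1]$. The sensor does not know $p$ and receives no feedback. A guarantee is a long-run fraction of the clairvoyant optimum, in the worst case over $p$ and the VoI distribution.

Maximizing the transmitted VoI guarantees only $1/\Gamma$. If the relay wakes independently at random, the best guarantee is $(1+o(1))\ln\ln\Gamma/\ln\Gamma$ as $\Gamma\to\infty$, for every $M$. Our main result covers all schemes without feedback, including those that use the distribution, a shared seed and packet headers. As $m=M/\ln\Gamma\to0$, their best guarantee is

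$$(1+o(1))\sqrt{2m\ln(1/m)}.$$

For schemes that see only the quantile of each packet, it is $(2+o(1))\sqrt m$. Memory of order $\ln\Gamma$ is therefore necessary and sufficient for a constant guarantee.

## I. Introduction

A solar-powered node can seldom afford to keep its radio on, so it should spend its energy on the packets that matter most. Zhang [1] measures importance by VoI and proposes ODC, in which each node treats sampling, receiving, transmitting and storing energy as the arms of a bandit. The analysis has two steps. Theorem 1 of [1] is used to replace the VoI collected at the sink by the VoI handled at each node. Theorem 4 then states a logarithmic regret bound for one node. Simulations compare ODC with a centralized offline algorithm, COA.

For a single decision maker with bounded i.i.d. inputs, sublinear regret against the offline optimum is now known to be achievable [2]. This paper examines the first step. It asks what fraction of the offline optimum *any* uncoordinated scheme can bring to the sink. The answer comes from three facts, each of which appears in [1].

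1) *Unequal harvest.* Neighboring nodes can have very different energy profiles. A sensor's own harvest does not tell it how often its relay can listen.

2) *No coordination.* Each node sets its duty cycle from local information, and a packet crosses a link only when both ends are awake.

3) *Limited memory.* A valuable packet must occupy memory until the relay wakes.

A weak relay needs the sensor to hold rare packets for a long time. A strong relay needs it to hold common packets briefly. A sensor that does not know which relay it has must serve all of them from the same memory.

**Contributions.** We study one sensor and one relay, with periodic sampling, i.i.d. VoI and no coding across packets. The relay's duty cycle lies in $[1/\Gamma,1]$, the sensor stores $M$ packets, and $m=M/\ln\Gamma$.

1) We prove that no scheme without feedback guarantees more than $(1+o(1))\sqrt{2m\ln(1/m)}$ of the optimum as $m\to0$. The bound holds when the VoI distribution is known, so better learning cannot remove it.

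2) We construct Appointment Duty Cycling (ADC), which attains this bound, including the constant, for every distribution with finite mean. It uses the distribution, a shared seed and headers. We also show that the best guarantee from quantiles alone is $(2+o(1))\sqrt m$.

3) We find the best guarantee, to first order, when the relay wakes independently at random and when it may send $B$ bits before the period starts. For longer routes of relays that only forward, we find it up to a factor independent of the route length.

The matching results are asymptotic and converge slowly. They describe what can be guaranteed, and they do not predict the performance of a particular deployment.

**Road map.** Section II gives motivating examples and Section III formulates the problem. Section IV presents ADC, and Section V proves the main bounds. Section VI treats the other scenarios. Section VII reviews related work and Section VIII concludes.

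## II. Preliminary Examples and Motivation

Write the VoI of the packet sampled in frame $\tau$ as $x(U_\tau)$. The *ranks* $U_\tau$ are i.i.d. uniform on $(0,1)$. The *profile* $x\ge0$ is nonincreasing and has a finite, positive integral. Every VoI distribution with finite positive mean has this form. Put

$$V(p)=\int_0^p x(u)\,du .$$

The function $V$ is concave and $V(0)=0$. If the relay can listen in a fraction $p$ of the frames, a clairvoyant scheduler wakes it for the packets of rank at most $p$. This delivers $V(p)$ per frame in the long run, which is optimal. It plays the role of COA.

### A. Local Maximization

Suppose $x>0$ and the sensor can send one packet per frame. To maximize the VoI that it transmits in $T$ frames, it must send all $T$ packets. This forces it to send each packet in the frame where it is sampled. The relay's decision to listen is then independent of the packet on air, so the best it can collect is $pV(1)$ per frame.

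The ratio $pV(1)/V(p)$ is always at least $1/\Gamma$. It approaches $1/\Gamma$ when $p=1/\Gamma$, $x=1$ on $(0,p]$, and $x$ is nearly zero elsewhere. Thus the local objective guarantees exactly $1/\Gamma$. The proof of Theorem 1 in [1] does not see this loss because it takes every transmitted packet to be received.

### B. A Known Duty Cycle

If the sensor knows $p$, one memory cell is enough. Let $n=\lceil1/p\rceil$, and send the best packet of each block of $n$ frames at the end of the block. Its rank is at most $v$ with probability at least $(1-1/e)\min\{1,nv\}$. The delivered VoI per frame is therefore at least

$$(1-1/e)V(1/n)\ge\frac{1-1/e}{1+p}\,V(p).$$

The vanishing guarantees below are thus caused by not knowing $p$. Not knowing the future costs only a constant factor.

### C. Call for Appointments

The following calculation is only motivation. Suppose packets of some class arrive at rate $q$, and the relay wakes at agreed times with the same rate. The sensor keeps a packet only if the next wake-up is within $\alpha/q$ frames. It then delivers about a fraction $\alpha$ of the class and occupies about $\alpha^2/2$ memory cells on average.

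We will show that $\alpha^2/2$ cells can serve a whole range of duty cycles, of ratio almost $\alpha^{-2}$, and that in the worst case they can serve no more. This leads to the balance

$$M\approx\frac{\alpha^2}{2}\cdot\frac{\ln\Gamma}{\ln\alpha^{-2}},$$

whose solution is $\alpha\approx\sqrt{2m\ln(1/m)}$.

**Table I. Symbols**

| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $T$ | frames in the period | $U_\tau$ | rank of packet $\tau$ |
| $p$ | relay's duty cycle | $x$ | VoI profile |
| $\Gamma$ | spread of duty cycles | $V(p)$ | optimal VoI per frame |
| $M$ | packet memory | $I_T$ | delivered VoI per frame |
| $m$ | $M/\ln\Gamma$ | $W$ | waiting window |

## III. System Model and Problem Formulation

### A. Network and Energy Model

The network is a path consisting of a sensor, a relay and the sink. A period has $T$ frames. In each frame the sensor does three things in order.

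1. It samples a fresh packet and observes its rank. A sensor that knows the distribution obtains the rank from the VoI, breaking ties at random.
2. It transmits at most one packet, either the fresh one or a stored one, with an arbitrary header. Retransmissions and transmissions of a header alone are allowed.
3. It keeps at most $M$ packets for the next frame.

Packets cannot be split or combined, and a discarded packet is lost. The limit $M$ counts packets and does not restrict control variables.

The relay has enough energy to receive and forward in $pT$ frames, where $p\in[1/\Gamma,1]$. This is the energy neutrality constraint (3) of [1], with charging losses absorbed into $p$. The relay knows $p$ and may choose when to listen from everything it has heard. While asleep it learns nothing. It sends nothing to the sensor.

The two nodes share a random seed that is independent of the samples and does not depend on $p$. All their randomization is included in this seed.

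The model of [1] allows Markov inputs. Our impossibility results cover that larger class of inputs, since it contains the i.i.d. case. Our constructions are proved for i.i.d. VoI only.

### B. The Guarantee Problem

A *scheme* specifies, for each $T$, one sensor rule and a relay rule for every $p$. Let $I_T(x,p)$ be the expected total VoI of the distinct packets delivered, divided by $T$. The scheme *guarantees $\rho$ on $x$* if

$$\liminf_{T\to\infty}\ \inf_{1/\Gamma\le p\le1}\ \frac{I_T(x,p)}{V(p)}\ \ge\ \rho .$$

We study three quantities, each a function of $M$ and $\Gamma$.

- $\rho^*$ is the supremum of all $\rho$ such that, for every $x$, some scheme guarantees $\rho$ on $x$.
- $\rho^{\rm rank}$ is the supremum of all $\rho$ that one scheme, independent of $x$, guarantees on every $x$.
- $\rho^{\rm ind}$ is defined like $\rho^*$, but the relay listens in each frame independently with probability $p$, using coins hidden from the sensor. Its budget then holds in expectation. This models the random common activity of [1, Section IV-C].

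## IV. Appointment Duty Cycling

Fix $0<\delta\le1/6$ and $0<\alpha\le\delta^5$, and put $Q=\delta^8/\alpha^2$. We describe ADC for duty cycles $p\in[P/\Gamma,P]$. Except in Section VI-B, $P=1$.

### A. Groups and Windows

Let

$$n=\Big\lceil\frac{\ln\Gamma}{\ln(1+\delta)}\Big\rceil+1,\qquad \ell=\Big\lfloor\frac{\ln(\delta Q)}{\ln(1+\delta)}\Big\rfloor,\qquad g_i=\frac{\min\{\alpha,P\}}{(1+\delta)^i}\quad(0\le i\le n).$$

The *bands* are $(g_1,g_0],\dots,(g_n,g_{n-1}],(0,g_n]$. Merge them in this order, $\ell$ at a time, into *groups* $G_1,\dots,G_K$. The last group may have fewer bands. Groups of higher index contain rarer packets.

Let $a_k=\inf G_k$, and let $w_k$ be the length of the lowest band of $G_k$. Then $w_k=\delta a_k$ for $k<K$, and $a_K=0$. The definitions give

$$a_k\le\frac{w_k}{\delta},\qquad |G_k|\le Qw_k,\qquad K-1\le\frac n\ell\le\frac{1+\ln\Gamma}{\ln(\delta Q/2)}.\tag{1}$$

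A *window function* is a symmetric measurable function $W(u,r)\ge0$ that vanishes unless $u$ and $r$ lie in the same group. It is *admissible* if there is a number $\theta$ such that, on every $G_k\times G_k$,

$$W\le\frac{\alpha}{w_k},\qquad \sup_r\int W\,du\le\delta^4,\qquad \iint W\le\alpha|G_k|,\qquad \frac12\iint W^2\le\theta,\tag{2}$$

and

$$(K-1)\,\theta\le(1-\delta)M.\tag{3}$$

ADC works with any admissible $W$. Two choices are given in Section V-C.

### B. Appointments and Bookings

The sensor simulates continuous time, identifying frame $\tau$ with $(\tau-1,\tau]$.

**Packet points.** In frame $\tau$ the sensor places a point at a uniform time and at height $Z_\tau=-\ln(1-U_\tau)$. This point carries the fresh packet. Above height $Z_\tau$ it adds a unit-intensity Poisson process of dummy points, which carry nothing. It deletes all points above $g_0$. Times $s\le0$ are filled with dummy points in the same way.

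Since $Z_\tau$ is exponential with mean one, the packet points form a unit-intensity Poisson process on $\mathbb R\times(0,g_0]$. A point $(s,u)$ that is alone in its frame carries a real packet. Its VoI is at least $x(u)$, because $U_\tau\le Z_\tau$.

**Bookings.** Assign group $k$ to memory cell $k\bmod M$. The following objects are defined for $k=K,K-1,\dots,1$ in turn.

- A time is *$k$-free* if it lies in the interval of no booked pair of a group $j>k$ with the same cell. Let $\phi_k$ be the probability that a given time is $k$-free. By stationarity, it does not depend on the time.
- The *appointments* of group $k$ form a Poisson process on $\mathbb R\times G_k$ of intensity $1/\phi_k$. They are drawn from the shared seed, independently of everything else.
- A *pair* of group $k$ is a packet point $(s,u)$ and an appointment $(t,r)$ with $u,r\in G_k$ and $0<t-s\le W(u,r)$. Its interval is $[s,t]$. The pair is *booked* if $s$ is $k$-free.

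Lemma 3 shows that $\phi_k\ge\delta$, so the recursion is well defined. Whether a pair is booked depends only on the appointments and on packet points up to its start. The sensor can therefore decide it online.

### C. The Algorithms

**Algorithm 1 (sensor, frame $\tau$).**

1. Simulate the frame in time order. Whenever a booked pair starts, overwrite the cell of its group with whatever its packet point carries.
2. If the frame has exactly one appointment, transmit the content that its group's cell has at the appointment time. Otherwise transmit the fresh packet.
3. In the header, report for each group the latest end time of the booked pairs started so far.

**Algorithm 2 (relay with duty cycle $p$).**

1. If $p>g_0$, then $p>\alpha$. Listen in the first $\lfloor\alpha T\rfloor$ frames that contain no appointment, and in no others.
2. Otherwise let $g$ be the largest $g_i\le p/(1+\delta)$. Then $g\ge p/(1+\delta)^2$.
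3. Listen in the frame of each appointment $(t,r)$ with $r\le g$, with one exception. Skip an appointment of group $k$ if a header already heard reports an end time at least $t$ for a group $j>k$ with the same cell.
4. Stop after listening in $\lfloor(1+\delta)gT\rfloor$ frames.

The skipping rule lets the relay sleep while a cell is reserved for a rarer packet. The energy saved pays for the higher appointment intensity $1/\phi_k$.

## V. Performance Analysis

### A. Limits on Every Scheme

Fix $T$ and a scheme. Let $H_\tau$ be the number of frames at whose end packet $\tau$ is in memory. For a measurable set $S$ of ranks and $y\ge0$, define

$$h(S,y)=\frac1T\sum_{\tau=1}^T\Pr(U_\tau\in S,\ H_\tau>y),\qquad \mu(S)=\int_0^\infty h(S,y)\,dy .$$

Since $\sum_\tau H_\tau\le MT$, the measure $\mu$ has total mass at most $M$. Since there is no feedback, neither $h$ nor $\mu$ depends on $p$. Let $d_p(S)$ be the expected number of distinct delivered packets with rank in $S$, divided by $T$.

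**Lemma 1.** *For all $p$, $S$ and $y\ge0$,*

$$d_p(S)\le p|S|(y+1)+h(S,y).\tag{4}$$

*Consequently,*

$$d_p(S)\le p|S|+\sqrt{2p|S|\,\mu(S)}.\tag{5}$$

*Proof.* Let $\tau+D_\tau$ be the first frame, from $\tau$ onward, in which the relay listens. Put $D_\tau=\infty$ if there is none. The relay hears nothing between the start of frame $\tau$ and that frame. Hence $D_\tau$ is determined by the seed and $U_1,\dots,U_{\tau-1}$, and is independent of $U_\tau$.

For each integer $j\ge0$, at most $pT$ frames have $D_\tau=j$. Therefore

$$\sum_\tau\Pr(U_\tau\in S,\ D_\tau\le y)\le|S|\,pT(y+1).$$

A delivered packet satisfies $H_\tau\ge D_\tau$, so it has $D_\tau\le y$ or $H_\tau>y$. This proves (4).

If $d_p(S)>p|S|$, integrate (4) over $0\le y\le d_p(S)/(p|S|)-1$. This gives $\mu(S)\ge(d_p(S)-p|S|)^2/(2p|S|)$, which is (5). Otherwise (5) is immediate. ∎

**Lemma 2.** *Let $m\le1/4$ and $J=\lfloor\ln\Gamma/\ln(1/m)\rfloor$. Then*

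$$\rho^*\le\sqrt{2M/J}+4\sqrt m,\qquad \rho^{\rm rank}\le2\sqrt m+m .$$

*Proof.* For $j=1,\dots,J$, let a packet belong to class $j$ with probability $m^j$ and then have VoI $m^{-j/2}$. All other packets have VoI zero. Fix any $T$ and any scheme. The rank set $S$ of some class $k$ has $\mu(S)\le M/J$. Choose $p=m^k\ge1/\Gamma$, so that $V(p)\ge m^{k/2}$.

We bound three contributions to the delivered VoI per frame.

- By (5), class $k$ contributes at most $m^{k/2}\big(m+\sqrt{2M/J}\big)$.
- The classes below $k$ contribute at most $p\,m^{-(k-1)/2}=m^{k/2}\sqrt m$, because each listening frame yields at most one packet.
- The classes above $k$ contribute at most their entire VoI, which is $\sum_{j>k}m^{j/2}\le2m^{k/2}\sqrt m$.

Adding these proves the first bound.

For the second, suppose one scheme guarantees $\rho$ on every profile. Write $h_T(y)=h((0,1),y)$. For each $p$, the profile $x=\mathbf 1_{(0,p]}$ has $V(p)=p$. Apply (4) with $S=(0,p]$ and $y=\sqrt m/p$ to obtain

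$$\liminf_{T\to\infty}h_T(\sqrt m/p)\ge(\rho-\sqrt m)\,p-p^2 .$$

Integrate against $\sqrt m\,p^{-2}dp$ over $[1/\Gamma,1]$. Fatou's lemma and $\int h_T\le M$ give

$$M\ge\sqrt m\,\big[(\rho-\sqrt m)\ln\Gamma-1\big].$$

Thus $\rho\le2\sqrt m+1/\ln\Gamma\le2\sqrt m+m$. ∎

### B. The Guarantee of ADC

We use the Mecke equation [11, Chapter 4] in the following form. Let $\Pi_1,\Pi_2$ be independent Poisson processes with diffuse $\sigma$-finite intensity measures $\nu_1,\nu_2$. For measurable $f\ge0$,

$$\mathbb E\sum_{y\in\Pi_1,\,z\in\Pi_2}f(y,z,\Pi_1,\Pi_2)=\iint\mathbb E f\big(y,z,\Pi_1\cup\{y\},\Pi_2\cup\{z\}\big)\,\nu_1(dy)\,\nu_2(dz).$$

Throughout this subsection, $W$ is admissible.

**Lemma 3.** *For every $k$, we have $\phi_k\ge\delta$, and booked pairs of group $k$ start at rate at most $\alpha|G_k|$.*

*Proof.* We use downward induction, starting from $\phi_K=1$. The set of $k$-free times depends only on groups $j>k$. It is therefore independent of the points of group $k$.

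In the Mecke equation, the probability $\phi_k$ of being booked cancels the intensity $1/\phi_k$. So the booked pairs of group $k$ have intensity $ds\,du\,dt\,dr$ on $\{0<t-s\le W(u,r)\}$. They start at rate $\iint W\le\alpha|G_k|$. The expected number that cover a given time is $\frac12\iint W^2\le\theta$.

Any group shares its cell with at most $(K-1)/M$ groups of higher index. A union bound and (3) give $\phi_{k-1}\ge1-(K-1)\theta/M\ge\delta$. ∎

**Lemma 4.** *With probability tending to one as $T\to\infty$, step 4 of Algorithm 2 never stops the relay.*

*Proof.* Consider the relay without step 4. Call an appointment of group $k$ free if its time is $k$-free. By the same cancellation as above, free appointments of height at most $g$ have rate exactly $g$.

Every other listening frame contains an appointment, of some group $k$, that is neither free nor skipped. A booked pair of a group $j>k$ with the same cell covers it. Charge the frame to this pair. The header of the frame reports an end time for group $j$ that is at least the end of the pair, so the pair is never charged again.

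The charged pairs belong to groups contained in $(0,g]$. By Lemma 3, booked pairs of these groups have total rate at most $\alpha g$.

The per-frame counts of free appointments and booked pairs are stationary and integrable. They have a finite range of dependence, since $W$ is bounded and $K$ is finite. By the law of large numbers, the relay almost surely listens in at most $((1+\alpha)g+o(1))T$ frames. The claim follows from $\alpha<\delta$. ∎

**Lemma 5.** *If $p>g_0$, then $\liminf_T I_T(x,p)\ge\alpha V(1)$. Otherwise, with $g$ as in Algorithm 2,*

$$\liminf_{T\to\infty}I_T(x,p)\ge(1-\delta)\int_0^g\!\!\int_0^{g_0}x(u)\,W(u,r)\,du\,dr.\tag{6}$$

*Proof.* Appointments have total rate at most $\alpha/\delta<1-\alpha$. With probability tending to one, at least $\alpha T$ frames contain none. These frames are independent of the samples and carry fresh packets. This proves the first claim.

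For the second, call a booked pair $(s,u),(t,r)$ of group $k$ *clean* if all of the following hold:

- (a) no other packet point lies in the frame of $s$;
- (b) no other appointment lies in the frame of $t$;
- (c) neither of its two points belongs to another pair;
- (d) no pair of group $k$ formed by two other points starts in $(s,t]$;
- (e) no booked pair of a group $j>k$ starts in $(s,t]$.

*Clean pairs are delivered.* Take a clean pair with $0<s<t\le T$ and $r\le g$, and ignore step 4 for now. By (a), a real packet of VoI at least $x(u)$ enters the cell at time $s$.

The cell is not overwritten during $(s,t]$. For groups $j\ge k$ this follows from (c), (d) and (e). For groups $j<k$ with the same cell, no time in $[s,t]$ is $j$-free. By (b), the packet is transmitted in the frame of $t$.

Since $s$ is $k$-free and (e) holds, $t$ is also $k$-free. The relay skips only appointments that are not free, so it receives the packet. By (a) and (c), different clean pairs deliver different packets.

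*Most booked pairs are clean.* Insert the two points of a pair into the processes, as in the Mecke equation. This changes no booking of a group $j>k$. We bound the probability of each failure by the expected number of offending points or pairs, using (1), (2) and Lemma 3.

| Condition | Bound on the failure probability |
|---|---|
| (a) | $\alpha$ |
| (b) | $\alpha/\delta$ |
| (c) | $\delta^4+\delta^4/\delta$ |
| (d) | $(\alpha/w_k)\cdot\alpha\lvert G_k\rvert/\delta\le\alpha^2Q/\delta=\delta^7$ |
| (e) | $(\alpha/w_k)\cdot\alpha a_k\le\alpha^2/\delta$ |

The sum is at most $6\delta^3\le\delta^2$. The inserted pair is therefore booked and clean with probability at least $\phi_k-\delta^2\ge(1-\delta)\phi_k$.

By the Mecke equation, clean pairs have intensity at least $(1-\delta)\,ds\,du\,dt\,dr$ on $\{0<t-s\le W(u,r)\}$. Weight them by $x(u)$ and integrate over $r\le g$ and $0<s\le T-\sup W$. This gives (6) for the relay without step 4.

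Finally, the averages $T^{-1}\sum_\tau x(U_\tau)$ are uniformly integrable. By Lemma 4, step 4 changes $I_T$ by $o(1)$. ∎

Algorithm 2 uses only finitely many different rules as $p$ varies. The convergence in Lemma 5 is therefore uniform in $p$.

### C. The Optimal Guarantees

**Theorem 6.** *In the model of Section III, as $m=M/\ln\Gamma\to0$, uniformly in $M\ge1$,*

$$\rho^*=(1+o(1))\sqrt{2m\ln(1/m)} .$$

*Proof.* In Lemma 2, $J=\lfloor M/(m\ln(1/m))\rfloor\to\infty$. Hence $M/J=(1+o(1))\,m\ln(1/m)$, which gives the upper bound on $\rho^*$.

For the converse, fix $\delta$ and put $\alpha^2=2(1-2\delta)\,m\ln(1/m)$. Then $\alpha\le\delta^5$ for small $m$. Given a profile $x$, let $\bar x$ be obtained by averaging $x$ over each band. On $G_k$ define

$$f_k=\frac{\bar x}{\|\bar x\|_{L^2(G_k)}},\qquad W(u,r)=\alpha f_k(u)f_k(r).$$

If $\bar x$ vanishes on $G_k$, take $f_k=|G_k|^{-1/2}$ instead.

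The function $f_k$ has unit $L^2$ norm and attains its maximum on a band of length $w_k$. Thus $\|f_k\|_\infty\le w_k^{-1/2}$. By the Cauchy–Schwarz inequality, $\|f_k\|_1\le|G_k|^{1/2}$. Together with (1) and $\alpha\sqrt Q=\delta^4$, these bounds give (2) with $\theta=\alpha^2/2$.

We have $\ln(\delta Q/2)=(1+o(1))\ln(1/m)$ and $\ln\Gamma\ge1/m$. Hence (1) gives

$$(K-1)\theta\le(1+o(1))(1-2\delta)M .$$

So (3) holds once $m$ is below a threshold that depends only on $\delta$.

Since $f_k$ is constant on bands, every $r\in G_k$ satisfies

$$\int_{G_k}x(u)W(u,r)\,du=\alpha f_k(r)\int_{G_k}\bar xf_k=\alpha\,\bar x(r).$$

Because $g$ is an endpoint of a band, the double integral in (6) equals $\alpha V(g)$. By concavity, $V(g)\ge V(p)/(1+\delta)^2$. When $p>g_0$, we use $V(1)\ge V(p)$ instead.

ADC therefore guarantees $(1-\delta)(1+\delta)^{-2}\alpha$ on $x$. Let $m\to0$ and then $\delta\to0$. ∎

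The guarantee $\rho^*$ is nonincreasing in $\Gamma$. Theorem 6 thus shows that it stays bounded away from zero if and only if $M=\Omega(\ln\Gamma)$.

**Theorem 7.** *In the model of Section III, as $m\to0$, uniformly in $M\ge1$,*

$$\rho^{\rm rank}=(2+o(1))\sqrt m .$$

*Proof.* Lemma 2 gives the upper bound. For the converse, fix $\delta$ and put $\alpha^2=4(1-2\delta)m$. For $u,r\in G_k$, let $z=\max\{u,r\}-a_k$ and

$$W(u,r)=\begin{cases}\alpha/w_k,& z\le w_k,\\ \alpha/(2z),& z>w_k.\end{cases}$$

This choice does not involve $x$. The area element in $z$ is $2z\,dz$, so

$$\iint_{(a_k,\,a_k+y]^2}W=\alpha y\qquad(w_k\le y\le|G_k|).\tag{7}$$

Direct integration and (1) also give

$$\int W\,du\le\alpha\big(1+\tfrac12\ln Q\big)\le\alpha\sqrt Q=\delta^4,\qquad \frac12\iint W^2\le\frac{\alpha^2}{4}(2+\ln Q)=:\theta .$$

Thus (2) holds. By (1), $(K-1)\theta\le(1+o(1))(1-2\delta)M$, so (3) holds for small $m$.

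Summing (7) over the groups shows that $\iint_{(0,g_i]^2}W=\alpha g_i$ for every $i$. We claim that, for every $v>0$,

$$\int_0^g\!\!\int_0^vW\,du\,dr\ge\frac{\alpha\min\{v,g\}}{1+\delta}.$$

For $v\ge g_n$, round $\min\{v,g\}$ down to some $g_i$. For $v<g_n$, use $W=\alpha/g_n$ on $(0,g_n]^2$.

Almost everywhere, a profile is a nonnegative mixture of indicators $\mathbf 1_{(0,v]}$. The double integral in (6) is therefore at least $\alpha V(g)/(1+\delta)$. ADC guarantees $(1-\delta)(1+\delta)^{-3}\alpha$ on every profile. Let $m\to0$ and then $\delta\to0$. ∎

Comparing the two theorems, knowing the numerical VoI in addition to the ranks is worth a factor of $(1+o(1))\sqrt{\frac12\ln(1/m)}$.

## VI. Other Network Scenarios

### A. Independent Wake-Ups

When the relay wakes at random, additional memory does not help to first order.

**Theorem 8.** *As $\Gamma\to\infty$, uniformly in $M\ge1$,*

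$$\rho^{\rm ind}=(1+o(1))\frac{\ln\ln\Gamma}{\ln\Gamma}.$$

*A scheme that uses only ranks and one memory cell attains this guarantee.*

*Proof.* Put $L=\ln\Gamma$ and $A=\ln L$.

*Impossibility.* Let $J=\lfloor L/\ln(AL)\rfloor$. For $j=1,\dots,J$, let class $j$ have VoI $A^j$ and probability $(AL)^{-j}$. All other packets have VoI zero. Let $\beta_j$ be the expected fraction of frames in which a packet of class $j$ is on air, so that $\sum_j\beta_j\le1$.

For $p=(AL)^{-k}$ we have $V(p)\ge L^{-k}$. The relay's coins are independent of the transmissions, so the classes $j\le k$ contribute at most $p\sum_{j\le k}\beta_jA^j$ per frame. The other classes contribute at most $\sum_{j>k}L^{-j}$. Hence

$$\frac{I_T(x,p)}{V(p)}\le\sum_{j\le k}\beta_jA^{j-k}+\frac1{L-1}.$$

The average of the right side over $k=1,\dots,J$ is at most

$$\frac{A}{(A-1)J}+\frac1{L-1}=(1+o(1))\frac AL .$$

*Construction.* Let $\gamma=A^2/L$, $N=\lfloor L/A^3\rfloor$ and $J'=\lceil L/\ln N\rceil$. Put $u_k=\gamma N^{-k}$ for $0\le k\le J'$, so that $u_{J'}\le1/\Gamma$.

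The sensor works in cycles. It takes the fresh packet and finds the largest $k$ for which its rank is at most $u_k$. It transmits this packet in $N^k$ consecutive frames, or once if there is no such $k$, and ignores new samples meanwhile. The mean cycle length is at most $1+J'\gamma$.

If $u_k\le p<u_{k-1}$, then $pN^k\le\gamma N\le1/A$. The expected VoI delivered in a cycle is at least

$$V(u_k)\big(1-(1-p)^{N^k}\big)\ge\Big(1-\frac1A\Big)\gamma\,\frac{pV(u_k)}{u_k}\ge\Big(1-\frac1A\Big)\gamma V(p).$$

If $p\ge\gamma$, it is at least $pV(1)\ge\gamma V(p)$.

The cycles are i.i.d. and have bounded length. By Wald's identity, the scheme guarantees $(1-1/A)\gamma/(1+J'\gamma)$. Since $J'\sim L/A$ and $J'\gamma\to\infty$, this equals $(1+o(1))A/L$. ∎

### B. A Short Message from the Relay

**Corollary 9.** *Suppose the relay may send the sensor one $B$-bit message before the first frame, and nothing later. Then Theorems 6 and 7 hold with $m=2^BM/\ln\Gamma$.*

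*Proof.* Run all $2^B$ versions of the sensor on the same seed and samples. Let $H_\tau$ be the longest time for which any version stores packet $\tau$. Then $H_\tau$ does not depend on $p$, and $\sum_\tau H_\tau\le2^BMT$. A delivered packet still satisfies $H_\tau\ge D_\tau$. Lemmas 1 and 2 therefore hold with $2^BM$ in place of $M$.

Conversely, split $[1/\Gamma,1]$ into $2^B$ intervals of ratio $\Gamma^{2^{-B}}$. The relay names the interval containing $p$. Both nodes run ADC with that spread and with $P$ equal to the upper end of the interval. ∎

In this regime, one bit of advance feedback is worth as much as doubling the memory.

### C. Longer Routes

Now let the route contain any fixed number of relays that only forward. Relay $i$ has a duty cycle $p_i\in[1/\Gamma,1]$ known only to itself. No information flows toward the sensor, and a frame is long enough for a packet to cross the route. The benchmark is $V(\min_ip_i)$.

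**Corollary 10.** *For sufficiently small $m$, the best guarantee on such a route is $\Theta(\sqrt{m\ln(1/m)})$, with absolute constants. It is attained without headers or adaptive listening.*

*Proof.* For the upper bound, give every relay after the first a full duty cycle and apply Lemma 2.

For the construction, use the sensor of Theorem 6 with $\delta=1/6$ and spread $12\Gamma$. If $p_i/12\le\alpha$, relay $i$ takes the threshold $g$ that corresponds to $p_i/12$. It attends every appointment of height at most $g$ and skips none. Its listening rate is at most $6g\le p_i/2$.

If $p_i/12>\alpha$, it attends all appointments and also the frames in step 1 of Algorithm 2. Its rate is at most $7\alpha<p_i$. In both cases it stops if its budget runs out, which happens with vanishing probability.

The listening sets are nested, so every packet that the weakest relay would hear reaches the sink. The proofs of Lemma 5 and Theorem 6 apply. With $p=\min_ip_i$, the long-run delivered VoI per frame is at least

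$$(1-\delta)(1+\delta)^{-2}\alpha V(p/12)\ge\alpha V(p)/20 .\qquad∎$$

## VII. Related Work

**Energy and memory at one node.** Srivastava and Koksal [3] and Castiglione and Matz [4] study harvesting sensors with finite batteries and data buffers. Chen et al. [2] obtain $\widetilde O(\sqrt T)$ regret for online allocation with replenishment and bounded i.i.d. inputs. They obtain $O(\log^2T)$ for continuous non-degenerate distributions. In these models the decision maker observes the scarce resource. Here the scarce resource belongs to another node.

**Uncoordinated nodes.** The closest link model is that of Sharma, Murthy and Vaze [5]. Both ends harvest energy, neither sees the other's battery, and delivery requires both to be active. They approach the optimal throughput with little or no feedback. Throughput does not distinguish among packets, whereas the loss found here comes from deciding which packets to keep.

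Arora, Marinov and Mohri [6] and Hou [7] show that composing bandit learners requires care. Their difficulty concerns learning. Ours remains when the VoI distribution is known.

**Serving an unknown scale.** Priority encoding transmission [8] uses coding to serve receivers that obtain different fractions of a stored message. Our sensor holds a few uncoded packets of an unending stream, and our relay chooses when to listen.

Priority sampling maintains the best element of a sliding window with logarithmic expected memory [9], and sliding-window sampling in bounded space is studied in [10]. These works suggest the scale $M\approx\ln\Gamma$. Their queries can come at any time, while our square-root laws rely on agreed meeting times.

**Tools.** The memory accounting in Lemma 1 is the argument behind Little's law [12]. Geometrically spaced classes are a standard device in competitive analysis [13]. Wake-up times generated from a shared seed are used in protocols such as PW-MAC [14]. To our knowledge, the trade-offs in Theorems 6–8 and the booking construction are new.

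## VIII. Conclusion

This paper quantifies the gap between per-node VoI, which ODC optimizes, and the VoI that reaches the sink. On a two-hop path with i.i.d. uncoded packets and no feedback, local maximization guarantees $1/\Gamma$ of the optimum. With random wake-ups, a better sensor rule can raise this to about $\ln\ln\Gamma/\ln\Gamma$. Shared appointments raise it to $(1+o(1))\sqrt{2m\ln(1/m)}$ as $m=M/\ln\Gamma\to0$, and no scheme in the model does better.

Three questions remain open. The first is the limiting guarantee when $M/\ln\Gamma$ tends to a positive constant. The second is the exact constant when the relay must fix its wake-up times in advance. The third is how much coding across packets can help.
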